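\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Gaussian representation of the Riesz probability distributions with rational shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract}: Hassairi showed that the Riesz distribution on symmetric matrices with shape parameter $s=(s_1,\dots,s_r)$ is the law of $UU^\top$, where $U$ is a Gaussian sample with missing data, when $2s_1\le\dots\le 2s_r$ are positive integers. We allow the entries of $U$ to be rational functions, with real coefficients, of finitely many independent Gaussian variables. We prove that a Riesz distribution, singular or not, has such a representation if and only if all the $s_i$ are rational numbers. Otherwise it is not even a semialgebraic image of a Gaussian vector. The same criterion characterizes the rational images of Gaussian vectors among the Riesz distributions on any homogeneous cone. On symmetric matrices we also show that every polynomial representation comes from a sample with missing data.

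\medskip
\noindent{\it Keywords:} Chi-square distribution, Gaussian distribution, Riesz probability distribution, rational map, homogeneous cone.

\medskip
\noindent AMS Classification: 60B20, 60E05, 62H10, 14P10.}

\section{Introduction}

Let $\Omega$ be the cone of positive definite elements in the space $V$ of real symmetric $r\times r$ matrices, with scalar product $\langle\theta,x\rangle=\tr(\theta x)$. Throughout, $G=(G_1,\dots,G_d)$ is a standard Gaussian vector of some finite dimension $d$. For real $\nu>0$ we write $\chi^2_\nu$ for the gamma law with shape $\nu/2$ and scale $2$, and $\chi^2_0$ is the Dirac mass at $0$.

The Wishart distribution exists for every shape parameter $p$ in
$$\Big\{0,\frac12,\dots,\frac{r-1}2\Big\}\cup\Big(\frac{r-1}2,+\infty\Big),$$
but its classical construction as the law of $UU^\top$, with $U$ a Gaussian matrix, requires $2p$ to be an integer. The Riesz distribution of Hassairi and Lajmi \cite{HL} replaces $p$ by a vector $s\in\R^r$. Given integers $0\le n_1\le\dots\le n_r$, call \emph{staircase sample} the $r\times n_r$ matrix $U$ whose entries $U_{ij}$ are independent $N(0,1)$ variables for $j\le n_i$ and are zero for $j>n_i$. The main theorem of Hassairi \cite{H}, stated there for $n_1>0$, says that $UU^\top$ is then a Riesz matrix with $s_i=n_i/2$. For the connection with monotone missing data see also \cite{Ve,HKZ}. Graczyk and Ishi \cite{GI} developed a general theory of Wishart laws as quadratic images of Gaussian vectors. They reach the remaining parameters through formal (``virtual'') quadratic maps, which are not maps of a Gaussian vector, and through a Bartlett decomposition, which takes gamma variables as given.

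We will see that polynomial maps cannot enlarge the class of staircase samples (Theorem \ref{poly}). The purpose of this paper is to determine what becomes possible when division is allowed. Call a random vector, or its law, \emph{Gauss-rational} if it is distributed as $F(G)$, where the components of $F$ are quotients of polynomials with real coefficients. The denominators may vanish on a null set. Our main result (Theorem \ref{main}) is that a Riesz distribution is Gauss-rational if and only if $s\in\Q^r$, and that it is then the law of $UU^\top$ with $U$ a rational function of $G$. Thus the monotonicity assumption of \cite{H} is removed, half-integers are replaced by all rational numbers, and the new class is the largest possible. The criterion holds on every homogeneous cone (Theorem \ref{hom}).

The main difficulty is already present for $r=1$. One has to find, for instance, a single rational function of Gaussian variables whose law is exactly $\chi^2_{2/3}$. The closest results we know concern the ``one-liners'' of Devroye \cite{De}. In particular, Greaves \cite{G1,G2} obtains every gamma law exactly from a fixed number of uniform variables. That framework admits logarithms, real powers and case distinctions, none of which is available here. We construct instead a rational random point of the unit disc with prescribed complex moments, and send it to the unit circle by a M\"obius map. The moments are made exact with a variant of the Laurent polynomial used by Long \cite{Lo} to disprove the Mathieu conjecture for $SU(2)$.

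\section{Riesz distributions}

Let $\Delta_k(x)$ be the leading principal minor of order $k$ of $x\in\Omega$. The generalized power of $x$ is
$$\Delta_s(x)=\Delta_1(x)^{s_1-s_2}\cdots\Delta_{r-1}(x)^{s_{r-1}-s_r}\Delta_r(x)^{s_r}.$$
Let $\Xi$ be the set of $s\in\R^r$ of the form
\begin{equation}\label{su}
s_k=u_k+\tfrac12\,\#\{i<k:\ u_i>0\},\qquad u_1,\dots,u_r\ge0 .
\end{equation}
Note that $s\in\Q^r$ if and only if $u\in\Q^r$. By Gindikin's theorem \cite{Gi,FK}, $\Delta_s((-\theta)^{-1})$ is the Laplace transform on $-\Omega$ of a positive measure exactly when $s\in\Xi$. For $s\in\Xi$ and $\sigma\in\Omega$, the Riesz distribution $R(s,\sigma)$ is the law on $V$ with Laplace transform
$$\frac{\Delta_s((\sigma-\theta)^{-1})}{\Delta_s(\sigma^{-1})},\qquad\theta\in\sigma-\Omega .$$

If $S$ is lower triangular with positive diagonal, then $\Delta_s(SxS^\top)=\Delta_s(x)\prod_kS_{kk}^{2s_k}$. Choosing $S$ with $2SS^\top=\sigma^{-1}$, we get
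\begin{equation}\label{scale}
X\sim R(s,I_r/2)\iff SXS^\top\sim R(s,\sigma).
\end{equation}
For $\theta\in I_r/2-\Omega$ write $I_r-2\theta=T^\top T$, with $T$ lower triangular with positive diagonal. Put $\Delta_i^*(x)=\det(x_{jk})_{j,k\ge i}$ and $s_0=0$. The Laplace transform of $R(s,I_r/2)$ at $\theta$ is then
\begin{equation}\label{lap}
\prod_{k=1}^rT_{kk}^{-2s_k}=\prod_{i=1}^r\Delta_i^*(I_r-2\theta)^{-(s_i-s_{i-1})}.
\end{equation}

For $u>0$, call \emph{$(i,u)$-column} a random vector $y=(0,\dots,0,t,z_{i+1},\dots,z_r)^\top$ with independent entries, where $t>0$, $t^2\sim\chi^2_{2u}$ and $z_j\sim N(0,1)$. The next statement is the known Bartlett decomposition (see \cite[Section 3.7]{GI}). We include the proof because it will be used again.

\begin{proposition}\label{bart}
Let $s$ and $u$ be related by \eqref{su}. For the indices $i$ with $u_i>0$, let $y_i$ be independent $(i,u_i)$-columns. Then $X=\sum_iy_iy_i^\top$ has law $R(s,I_r/2)$. The $X_{kk}$ are independent, and $X_{kk}\sim\chi^2_{2s_k}$.
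\end{proposition}

\begin{proof}
An $(i,u)$-column $y$ has density proportional to $t^{2u-1}e^{-|y|^2/2}$ on the half-space $\{t>0\}$ of $\{0\}\times\R^{r-i+1}$, and $|y|^2-2\langle\theta,yy^\top\rangle=|Ty|^2$. The map $y\mapsto Ty$ preserves this half-space, multiplies $t$ by $T_{ii}$, and has determinant $\prod_{k\ge i}T_{kk}$ there. Hence
\begin{equation}\label{col}
E\,e^{\langle\theta,yy^\top\rangle}=T_{ii}^{-2u}\prod_{k>i}T_{kk}^{-1}.
\end{equation}
Multiplying over $i$ and using \eqref{su} gives \eqref{lap}. The last assertion follows by adding the squares of the $k$th entries of the $y_i$.
\end{proof}

\section{Chi-square distributions}

In this section we prove that $\chi^2_\nu$ is Gauss-rational exactly when $\nu$ is rational. We identify $\mathbb C$ with $\R^2$, and denote by $m$ the uniform probability on the unit circle $\T$.

A rational function of independent Gauss-rational variables and their conjugates is Gauss-rational, provided that its denominator is almost surely nonzero. We start from three classical examples:
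\begin{equation}\label{basic}
\frac{G_1+iG_2}{G_1-iG_2},\qquad
\frac{G_1^2+G_2^2}{G_1^2+\dots+G_4^2},\qquad
\frac{G_1^2+\dots+G_4^2}{G_1^2+\dots+G_6^2}.
\end{equation}
The first has law $m$, the second is uniform on $[0,1]$, and the third has density $2x$ on $[0,1]$.

Long \cite{Lo} observed that all positive powers of $(1-z^{-1})(1-x+xz)$ have integral zero on $[0,1]\times\T$. With the weight $2x$, his computation leaves exactly one of these integrals nonzero.

\begin{lemma}\label{dip}
Let $\eta\sim m$, let $\omega$ be independent of $\eta$ with density $2x$ on $[0,1]$, and put
$$D=3(\eta^{-1}-1)(1-\omega+\omega\eta).$$
Then $|D|\le6$, and for every complex polynomial $h$ and all $a,c\in\mathbb C$,
$$E\,h(a+cD)=h(a)+c\,h'(a).$$
\end{lemma}

\begin{proof}
The bound is clear. Taking the constant term in $\eta$ and then a beta integral, we get
\begin{align*}
E(D/3)^k&=\sum_{j=0}^k(-1)^{k-j}\binom kj^2\int_0^12x^{j+1}(1-x)^{k-j}dx\\
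&=\frac{2}{(k+1)(k+2)}\sum_{j=0}^k(-1)^{k-j}\binom kj(j+1).
\end{align*}
The last sum is the $k$th difference of an affine function. So $ED=1$ and $ED^k=0$ for $k\ge2$, and Taylor's formula gives the result.
\end{proof}

The next lemma writes an algebraic function as the mean of a rational function which stays close to it. The use of a residue for this purpose is classical; compare Furstenberg \cite{Fu}.

\begin{lemma}\label{alg}
Let $g$ be holomorphic near a circle $C$ centred at $0$, with $Q(z,g(z))=0$ for a complex polynomial $Q(z,y)$. Assume that, for every $z\in C$, $Q(z,\cdot)$ has the same degree $n\ge1$ and has simple roots. For every $\delta>0$ there is a rational function $\hat g(z,w)$, whose denominator has no zero on $C\times\T$, such that
$$\int_\T\hat g(z,w)\,m(dw)=g(z),\qquad|\hat g(z,w)-g(z)|\le\delta\qquad(z\in C,\ w\in\T).$$
\end{lemma}

\begin{proof}
By compactness, choose $0<t\le\delta/(2n+1)$ such that distinct roots of $Q(z,\cdot)$ are at distance at least $2t$ for all $z\in C$. Choose a Laurent polynomial $\ell$ with $|\ell-g|\le t/2$ on $C$. All roots are at distance at least $t/2$ from the circle $|y-\ell(z)|=t$, and $g(z)$ is the only root inside it. Put
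$$\hat g(z,w)=\ell(z)+t^2w^2\,\frac{\partial_yQ}{Q}\big(z,\ell(z)+tw\big).$$
Its mean in $w$ is
$$\ell(z)+\frac1{2\pi i}\oint_{|y-\ell(z)|=t}(y-\ell(z))\frac{\partial_yQ}{Q}(z,y)\,dy=g(z).$$
On this contour $|\partial_yQ/Q|\le2n/t$, so $|\hat g-g|\le t/2+2nt\le\delta$.
\end{proof}

We can now prove the main step.

\begin{proposition}\label{circle}
Let $f$ be holomorphic near $\T$ and algebraic over $\mathbb C(z)$. Assume that $f>0$ on $\T$ and $\int f\,dm=1$. Then the law $f\,dm$ is Gauss-rational, and twenty Gaussian variables suffice.
\end{proposition}

\begin{proof}
We construct a Gauss-rational variable $W$ with $|W|<1$ such that
\begin{equation}\label{goal}
E\,h(W)=\int_\T hf\,dm\qquad\text{for every complex polynomial }h.
\end{equation}

\emph{Step 1: an approximate solution.} Let $\mathcal A\subset\mathbb C\setminus\{0\}$ be an open annulus centred at $0$ and containing $\T$, on which $f$ is holomorphic. Since $\oint_\T f(w)\,dw/w=2\pi i$, the function
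$$\Phi(z)=\exp\int_1^zf(w)\frac{dw}w$$
is single-valued on $\mathcal A$. As $f>0$ on $\T$, it restricts to an orientation-preserving analytic diffeomorphism of $\T$. The inverse $\psi$ extends holomorphically to an annulus around $\T$, with values in $\mathcal A$. Differentiating $\Phi(\psi(z))=z$ gives
$$f(\psi(z))\,\frac{z\psi'(z)}{\psi(z)}=1 .$$
In particular, the radial derivative of $\log|\psi|$ on $\T$ is $1/f(\psi)>0$. We may therefore fix $\rho<1$ close to $1$ so that $\phi_0(z)=\psi(\rho z)$ satisfies $\max_\T|\phi_0|<1$. Fix $\kappa>1$ such that $\phi_0$ is holomorphic, with values in $\mathcal A$, near
$$K=\{\kappa^{-2}\le|z|\le\kappa^2\}.$$
We have $f(\phi_0)z\phi_0'/\phi_0=1$, and the loop $\phi_0|_\T$ winds once around $0$. Fix $\delta>0$ so small that
\begin{equation}\label{room}
\max_\T|\phi|+\frac{24\,\delta}{\kappa-1}\max_\T|\phi'|<1
\end{equation}
holds for $\phi=\phi_0$.

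The partial sums of the Laurent series of $\phi_0$ converge uniformly on $K$, together with their derivatives. Let $\phi$ be a partial sum of high order. Then \eqref{room} holds, $\phi(K)\subset\mathcal A$, the loop $\phi|_\T$ winds once around $0$, and
$$g(z)=f(\phi(z))\frac{z\phi'(z)}{\phi(z)}-1$$
satisfies $|g|\le\delta$ on $K$. The function $g$ is algebraic, and holomorphic near $K$.

\emph{Step 2: the error.} Apply Cauchy's theorem in $\mathcal A$ to the form $h(w)f(w)\,dw/w$ and the loops $\T$ and $\phi|_\T$. It gives
$$\int_\T hf\,dm=\int_\T h(\phi)(1+g)\,dm .$$
Taking $h=1$ shows that the Laurent series $g=\sum g_jz^j$ has $g_0=0$. Thus $J(z)=\sum_{j\ne0}g_jz^j/j$ satisfies $zJ'=g$, and an integration by parts on $\T$ yields
\begin{equation}\label{parts}
\int_\T hf\,dm=\int_\T\big[h(\phi(z))-z\phi'(z)J(z)\,h'(\phi(z))\big]\,m(dz).
\end{equation}

\emph{Step 3: a rational variable with conditional mean $J$.} Let $Q$ be an irreducible polynomial with $Q(z,g(z))=0$. Choose $b\in[\kappa,\kappa^2]$ such that the circles $|z|=b$ and $|z|=1/b$ avoid the finitely many zeros of the leading coefficient and of the discriminant of $Q$ with respect to $y$. Lemma \ref{alg} gives rational functions $\hat g_+$ and $\hat g_-$ for these two circles, both bounded by $2\delta$.

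Let $\xi,\alpha,\beta,\tau$ be independent, with $\xi,\alpha,\beta$ of law $m$ and $\tau$ uniform on $[0,1]$. Put
$$\hat J=\frac{\hat g_+(b\alpha\xi,\beta)-\hat g_-\big(\xi/(b\alpha),\beta\big)}{b\alpha-\tau}.$$
Then $|\hat J|\le4\delta/(\kappa-1)$. Averaging over $\beta$ replaces $\hat g_\pm$ by $g$. Now expand
$$\frac1{b\alpha-\tau}=\sum_{j\ge1}\tau^{j-1}(b\alpha)^{-j}$$
and average over $\alpha$ and $\tau$. All the series converge uniformly, and we obtain
$$E(\hat J\mid\xi)=\sum_{j\ge1}\frac{g_j\xi^j-g_{-j}\xi^{-j}}{j}=J(\xi).$$

\emph{Step 4: the exact correction.} Let $D$ be as in Lemma \ref{dip} and independent of the preceding variables. Put
$$W=\phi(\xi)-\xi\phi'(\xi)\,\hat J\,D .$$
By \eqref{room}, $|W|<1$. Lemma \ref{dip}, applied conditionally on $(\xi,\alpha,\beta,\tau)$, gives
$$E\,h(W)=E\big[h(\phi(\xi))-\xi\phi'(\xi)\,\hat J\,h'(\phi(\xi))\big].$$
Step 3 and \eqref{parts} now give \eqref{goal}.

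\emph{Step 5: return to the circle.} We use the classical representation of the Poisson kernel by a M\"obius map (see \cite{Mc}). Let $\zeta\sim m$ be independent of $W$, and put
$$Z=\frac{\zeta+W}{1+\overline W\zeta}\in\T .$$
For fixed $W$ this is holomorphic in $\zeta$ near the closed unit disc, so $E(Z^k\mid W)=W^k$ for $k\ge0$. By \eqref{goal}, $EZ^k=\int z^kf\,dm$ for $k\ge0$, and by conjugation for $k<0$ as well. Hence $Z$ has law $f\,dm$.

By \eqref{basic}, the variables $\xi,\alpha,\beta,\eta,\zeta,\tau,\omega$ are rational functions of $5\cdot2+4+6=20$ Gaussian variables. The same is therefore true of $Z$.
\end{proof}

\begin{proposition}\label{chi}
For every rational $\nu>0$, the law $\chi^2_\nu$ is Gauss-rational.
\end{proposition}

\begin{proof}
Let $a,b$ be positive integers, $p=1/(2a)$ and $q=1/(2b)$. We first treat the law ${\rm Beta}(p,q)$. The rational function
$$x(t)=\frac{t^a}{t^a+(1-t)^b}$$
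is an increasing bijection of $[0,1]$. Since $ap=bq=1/2$, this substitution gives
$$\frac{x^{p-1}(1-x)^{q-1}}{B(p,q)}\,dx=\frac{w(t)\,dt}{\pi\sqrt{t(1-t)}},\qquad
w(t)=\frac{\pi}{B(p,q)}\,\frac{a(1-t)+bt}{(t^a+(1-t)^b)^{p+q}} .$$
The function $w$ is algebraic, positive on $[0,1]$, and holomorphic near $[0,1]$. The map $t(z)=(2-z-z^{-1})/4$ sends $m$ to the arcsine law $dt/(\pi\sqrt{t(1-t)})$. So Proposition \ref{circle} applies to $f(z)=w(t(z))$, and if $Z$ has law $f\,dm$, then $x(t(Z))\sim{\rm Beta}(p,q)$. This law is thus Gauss-rational.

We have $\frac1n=\frac1{n+1}+\frac1{n(n+1)}$. By the beta-gamma identity, the product of independent variables with laws
$$\chi^2_{1/n}\qquad\text{and}\qquad{\rm Beta}\Big(\frac1{2(n+1)},\frac1{2n(n+1)}\Big)$$
has law $\chi^2_{1/(n+1)}$. Starting from $G_1^2\sim\chi_1^2$, we see by induction that every $\chi^2_{1/n}$ is Gauss-rational. A sum of $k$ independent copies has law $\chi^2_{k/n}$.
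\end{proof}

The converse holds for all \emph{semialgebraic} maps, that is, maps whose graph is a finite Boolean combination of sets defined by real polynomial inequalities. A rational map, extended by $0$ where it is undefined, is semialgebraic. We use the standard properties of these maps \cite{BCR}. The first part of the proof adapts to the Gaussian weight the usual method for the integrability of powers of an analytic function \cite{At}.

\begin{proposition}\label{nec}
Let $F:\R^d\to\R$ be semialgebraic, with $F(G)\sim\chi^2_\nu$ and $\nu>0$. Then $\nu\in\Q$ and $d\ge\nu$.
\end{proposition}

\begin{proof}
Choose a nonzero squarefree real polynomial $Q(x,y)$ vanishing on the graph of $F$. Choose a nonzero polynomial $H(x)$ such that $F$ is continuous and positive on $\{H\ne0\}$. We may take $H$ divisible by the leading coefficient and by the discriminant of $Q$ with respect to $y$. Then $Y=\{Q=0,\ yH\ne0\}$ is a smooth variety over $\R$, on which $x_1,\dots,x_d$ are local coordinates. The graph $\Gamma$ of $F$ over $\{H\ne0\}$ is open and closed in $Y(\R)$.

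By Hironaka's theorem \cite{Hi}, $Y$ is a dense open subset of a smooth projective variety $M$ over $\R$, such that $M\setminus Y$ is a divisor with simple normal crossings and $x$ extends to a morphism $M\to\mathbb P^d$. Near a real point of $M$, take local coordinates $t_1,\dots,t_d$ in which $M\setminus Y$ is a union of coordinate hyperplanes. The function $y$, the Jacobian $\det(\partial x/\partial t)$, and the pullback of a local equation of the hyperplane at infinity have no zeros or poles on $Y$. Each is therefore a Laurent monomial times a unit. In a small box around the point we get, up to factors bounded above and below by positive constants,
$$|y|\asymp\prod|t_j|^{a_j},\qquad\Big|\det\frac{\partial x}{\partial t}\Big|\asymp\prod|t_j|^{b_j},\qquad1+|x|^2\asymp\prod|t_j|^{-2c_j},$$
with integers $a_j,b_j,c_j$ and $c_j\ge0$.

Up to a null set, $\Gamma$ meets the box in a union of orthants. Finitely many boxes cover the compact set $M(\R)$. So, for real $\lambda$, the finiteness of $E\,F(G)^{-\lambda}$ is decided by finitely many integrals of the form
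$$\int_{(0,\epsilon)^d}\prod t_j^{\,b_j-\lambda a_j}\exp\Big(-\kappa\prod t_j^{-2c_j}\Big)dt,\qquad\kappa>0.$$
Whatever the value of $\kappa$, such an integral is finite if and only if $b_j-\lambda a_j>-1$ for every $j$ with $c_j=0$. Thus $\{\lambda:E\,F(G)^{-\lambda}<\infty\}$ is defined by finitely many linear inequalities with integer coefficients. This set is $(-\infty,\nu/2)$, so $\nu\in\Q$.

For the second assertion, let $O_v$ be the interior of $\{F>v\}$, and let $\rho(v)=\inf_{x\in O_v}|x|^2$. The set $O_v$ differs from $\{F>v\}$ by a null set, so
$$P(G\in O_v)\asymp v^{\nu/2-1}e^{-v/2}\qquad(v\to\infty).$$
The supremum of the radii of the balls contained in $O_v\cap\{|x|^2<\rho(v)+1\}$ is a positive semialgebraic function of $v$. For large $v$ it therefore exceeds a fixed negative power of $v$. Hence $P(G\in O_v)\ge v^{-C}e^{-\rho(v)/2}$ for large $v$, which gives $v-\rho(v)\le C'\log v$. Since $v-\rho(v)$ is semialgebraic, it is in fact bounded above by a constant $C''$ for large $v$. It follows that
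$$P(G\in O_v)\le P(|G|^2\ge v-C'')\asymp v^{d/2-1}e^{-v/2},$$
and so $\nu\le d$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
Let $s\in\Xi$ and $\sigma\in\Omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] $s\in\Q^r$.
\item[(ii)] $R(s,\sigma)$ is the law of $UU^\top$, for a matrix $U$ whose entries are rational functions, with real coefficients, of a finite-dimensional standard Gaussian vector.
\item[(iii)] $R(s,\sigma)$ is Gauss-rational.
\item[(iv)] $R(s,\sigma)$ is the law of $F(G)$ for some $d$ and some semialgebraic map $F:\R^d\to V$.
\end{enumerate}
In (iv) one always has $d\ge2(s_1+\dots+s_r)$.
\end{theorem}

\begin{proof}
By \eqref{scale} we may take $\sigma=I_r/2$. Clearly (ii) implies (iii), and (iii) implies (iv).

Assume (iv), and let $X=F(G)$. By Proposition \ref{bart}, $X_{kk}\sim\chi^2_{2s_k}$ and $\tr X\sim\chi^2_{2(s_1+\dots+s_r)}$. Proposition \ref{nec} gives (i) and the bound on $d$.

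Assume (i), and fix $i$ with $u_i>0$ in \eqref{su}. By Proposition \ref{chi} there is a rational function $F_i$ with $F_i(G)\sim\chi^2_{2u_i}$. By continuity, $F_i\ge0$ wherever it is defined. By Artin's solution of Hilbert's seventeenth problem \cite{Ar}, such a function is a sum of squares of real rational functions, say $F_i=v_1^2+\dots+v_n^2$. The vector $v=(v_1(G),\dots,v_n(G))^\top$ is almost surely nonzero.

Let $w_{i+1},\dots,w_r$ be standard Gaussian vectors in $\R^n$, independent of each other and of $G$. Conditionally on $G$, the variables $z_j=w_j^\top v/|v|$ are independent and $N(0,1)$. Hence
$$y_i=(0,\dots,0,|v|,z_{i+1},\dots,z_r)^\top$$
is an $(i,u_i)$-column. The $r\times n$ matrix $U_i=y_iv^\top/|v|$ satisfies $U_iU_i^\top=y_iy_i^\top$. Its $j$th row is
$$0\quad(j<i),\qquad v^\top\quad(j=i),\qquad\frac{w_j^\top v}{v^\top v}\,v^\top\quad(j>i),$$
so it is a rational function of $(G,w_{i+1},\dots,w_r)$.

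Carry out this construction independently for each $i$ with $u_i>0$, and let $U$ consist of the blocks $U_i$ placed side by side (take $U=0$ if $s=0$). Then $UU^\top=\sum y_iy_i^\top$, and Proposition \ref{bart} gives (ii).
\end{proof}

The matrix $U$ keeps the missing data pattern of \cite{H}: the first $i-1$ components are absent from the block $U_i$. Its coefficients and its number of Gaussian variables depend on the parameters, and we have not tried to minimize that number. A staircase sample attains the lower bound $2(s_1+\dots+s_r)$.

We next show that division cannot be avoided outside the class of staircase samples, and that inside this class the polynomial representation is unique. By \eqref{scale} it is enough to consider $\sigma=I_r/2$. The existence part is the theorem of \cite{H}, with zero rows allowed.

\begin{theorem}\label{poly}
Let $s\in\Xi$ and $n_i=2s_i$. There is a polynomial map $P:\R^d\to V$, for some $d$, with $P(G)\sim R(s,I_r/2)$ if and only if the $n_i$ are integers and $n_1\le\dots\le n_r$. For every such $P$, after an orthogonal change of coordinates in $\R^d$, we have $P(G)=UU^\top$, where $U$ is a staircase sample whose nonzero entries are distinct coordinates of $G$.
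\end{theorem}

\begin{proof}
Put $n_0=0$. Up to signs, a staircase sample consists of independent columns, $n_i-n_{i-1}$ of which are $(i,\frac12)$-columns. So \eqref{col} and \eqref{lap} show that the condition is sufficient.

Conversely, let $P(G)\sim R(s,I_r/2)$. Fix $\theta\in V$ and let $Y=\langle\theta,P(G)\rangle$. Then $Ee^{t|Y|}<\infty$ for small $t>0$. A polynomial of degree at least $3$ exceeds a positive multiple of $|x|^3$ in absolute value far out in some open cone, so $Y$ has degree at most $2$. After a rotation, $Y=c+\sum_j(\lambda_jG_j^2+b_jG_j)$, and for small $t$,
$$Ee^{tY}=e^{\varphi(t)}\prod_j(1-2t\lambda_j)^{-1/2},\qquad\varphi(t)=ct+\sum_j\frac{b_j^2t^2}{2(1-2t\lambda_j)} .$$
Comparing logarithmic derivatives with \eqref{lap}, we see that $\varphi'$ is a linear combination of fractions $1/(t-a)$. The derivative of a rational function has no residues, so $\varphi'=0$. Thus $c=\varphi'(0)=0$ and $\sum b_j^2=\varphi''(0)=0$.

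Consequently $\langle\theta,P(x)\rangle=x^\top A(\theta)x$, with $A(\theta)$ symmetric and linear in $\theta$, and for small $t$,
\begin{equation}\label{det}
\det(I_d-tA(\theta))=\prod_{i=1}^r\Delta_i^*(I_r-t\theta)^{n_i-n_{i-1}} .
\end{equation}
Let $e_1,\dots,e_r$ be the standard basis of $\R^r$, and let $e_0=0$. For $\theta=(e_{i-1}+e_i)(e_{i-1}+e_i)^\top$, the right side of \eqref{det} is $(1-2t)^{n_{i-1}}(1-t)^{n_i-n_{i-1}}$. So $n_i-n_{i-1}$ is the multiplicity of $1$ as an eigenvalue of $A(\theta)$. It is therefore a nonnegative integer.

It remains to identify $P$. By \eqref{det}, $A(\theta)$ is positive semidefinite whenever $\theta$ is. Also by \eqref{det}, $\Pi_i=A(e_ie_i^\top)$ is the orthogonal projection onto a subspace $E_i$ of dimension $n_i$, and $A(I_r)=\sum\Pi_i$ is a projection. The $E_i$ are thus mutually orthogonal.

For $i<j$ let $B=A(e_ie_j^\top+e_je_i^\top)$. The matrix
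$$A\big((e_i+te_j)(e_i+te_j)^\top\big)=\Pi_i+tB+t^2\Pi_j$$
is positive semidefinite for all real $t$, so the quadratic form of $B$ vanishes on $E_i^\perp$ and on $E_j^\perp$. Hence $B=B_{ji}+B_{ji}^\top$ for a linear map $B_{ji}:E_i\to E_j$, extended by zero on $E_i^\perp$. By \eqref{det},
$$\det(I_{E_i}-t^2B_{ji}^\top B_{ji})=(1-t^2)^{n_i},$$
so $B_{ji}$ is an isometric embedding.

Let $i<j<k$ and $v\in E_i$. The quadratic form of the positive semidefinite matrix $A\big((e_i+e_j+e_k)(e_i+e_j+e_k)^\top\big)$ vanishes at $v-B_{ji}v$. This vector is therefore in its kernel. Taking the component in $E_k$ gives $B_{ki}=B_{kj}B_{ji}$. With $B_{rr}$ the identity of $E_r$, it follows that
$$P(x)_{ij}=(B_{ri}\Pi_ix)^\top(B_{rj}\Pi_jx)\qquad\text{for all }i,j,$$
and that the subspaces $B_{ri}E_i$ increase with $i$. Choose an orthonormal basis of $E_r$ whose first $n_i$ vectors span $B_{ri}E_i$ for each $i$. The matrix $U$ whose $i$th row lists the coordinates of $B_{ri}\Pi_iG$ in this basis has the required form.
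\end{proof}

Finally, we extend the criterion of Theorem \ref{main} to homogeneous cones. These include the cones of complex and quaternionic Hermitian matrices, the Lorentz cones and the exceptional symmetric cone. We use the following known description; see \cite{Is,GI} and the summary in \cite[Section 3.1]{IK}.

Every homogeneous cone is linearly isomorphic to the cone of positive definite elements in a space $\mathcal Z$ of symmetric matrices with $r\times r$ blocks. The diagonal blocks are scalar matrices $x_{kk}I$. For $l>k$, the block $X_{lk}$ ranges over a linear space $\mathcal V_{lk}$. For $i<k<l$ these spaces satisfy
$$\mathcal V_{lk}\mathcal V_{ki}\subset\mathcal V_{li},\qquad\mathcal V_{li}\mathcal V_{ki}^\top\subset\mathcal V_{lk},$$
and each $\mathcal V_{lk}$ has a scalar product with $AA^\top=(A|A)I$. The scalar product on $\mathcal Z$ is
$$\langle x,y\rangle=\sum_kx_{kk}y_{kk}+2\sum_{l>k}(X_{lk}|Y_{lk}).$$
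The block lower triangular matrices $T$ with blocks $T_{lk}\in\mathcal V_{lk}$ and diagonal blocks $T_{kk}I$, $T_{kk}>0$, form a group. It acts on $\mathcal Z$ by $x\mapsto TxT^\top$, and the adjoint action on the dual cone is simply transitive. The Riesz measure $R_s$ is defined by
$$\int e^{-\langle I,TxT^\top\rangle}R_s(dx)=\prod_kT_{kk}^{-2s_k}.$$
It exists as a positive measure exactly when
\begin{equation}\label{suh}
s_k=u_k+\frac12\sum_{i<k,\ u_i>0}\dim\mathcal V_{ki}\qquad\text{for some }u_1,\dots,u_r\ge0 .
\end{equation}
For $\sigma$ in the open dual cone, $R(s,\sigma)$ is the probability proportional to $e^{-\langle\sigma,x\rangle}R_s(dx)$.

\begin{theorem}\label{hom}
A Riesz distribution $R(s,\sigma)$ on a homogeneous cone of rank $r$ is Gauss-rational if $s\in\Q^r$. If $s\notin\Q^r$, it is not the image of a finite-dimensional Gaussian vector under any semialgebraic map.
\end{theorem}

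\begin{proof}
The triangular group reduces the problem to $\sigma=I/2$. An $(i,u)$-column is now a block column $y$ with blocks $0,\dots,0,tI,Z_{i+1},\dots,Z_r$. Here $t>0$, $t^2\sim\chi^2_{2u}$, and $z=(Z_{i+1},\dots,Z_r)$ is an independent standard Gaussian vector of $\bigoplus_{k>i}\mathcal V_{ki}$.

The conditions on the $\mathcal V_{lk}$ show that $yy^\top\in\mathcal Z$ and $\langle I,yy^\top\rangle=t^2+|z|^2$. They also show that $y\mapsto Ty$ preserves the set of such block columns. This map multiplies $t$ by $T_{ii}$ and has determinant $T_{ii}\prod_{k>i}T_{kk}^{\dim\mathcal V_{ki}}$. When $I-2\theta$ is in the dual cone, choose $T$ with $\langle I-2\theta,x\rangle=\langle I,TxT^\top\rangle$ for all $x$. The substitution used for \eqref{col} gives
$$E\,e^{\langle\theta,yy^\top\rangle}=T_{ii}^{-2u}\prod_{k>i}T_{kk}^{-\dim\mathcal V_{ki}} .$$
By \eqref{suh}, the sum $\sum y_iy_i^\top$ over independent $(i,u_i)$-columns has law $R(s,I/2)$, and its diagonal coordinate $x_{kk}$ has law $\chi^2_{2s_k}$. Proposition \ref{nec} gives the second assertion.

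If $s\in\Q^r$, then $u\in\Q^r$. For $u_i>0$, construct $v$ as in the proof of Theorem \ref{main}. Take $t=|v|$, and take the variables $w_j^\top v/|v|$ as the coordinates of $z$ in an orthonormal basis, with one independent Gaussian vector $w_j$ for each coordinate. The matrix $y_iy_i^\top$ is a homogeneous quadratic function $q_i(t,z)$, so
$$y_iy_i^\top=\frac{q_i\big(v^\top v,\ (w_j^\top v)_j\big)}{v^\top v}.$$
This is a rational function of Gaussian variables, and summing over $i$ gives the first assertion.
\end{proof}

\end{document}
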